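# Bounded-Degree, Bounded-Coefficient QUBO Penalties Without Spurious Local Minima for Binary Programs with a Known Feasible Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic penalties whose box-relaxed local minimizers are binary and feasible often rely on dense couplings or growing coefficients. We show that neither is necessary.

From any binary linear program and one feasible point, we construct in polynomial time a diagonal-free penalty with polynomially many auxiliary variables. Each variable has at most $B$ neighbors, and every linear and quadratic coefficient is an integer of magnitude at most $B$, where $B$ is an absolute constant. Every local minimizer of the penalty is global, and these minimizers project exactly onto the feasible set. Once the penalty weight exceeds the magnitude of every objective coefficient, the decision variables are binary and feasible at every stationary point, saddles included.

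The main ingredient is a layered expander whose only local minima are two antipodal ground states. Conversely, on planar or lattice interaction graphs, such bounded penalties exist only if the feasible set is connected by moves of bounded size. The constant $B$ is very large, and the guarantees concern feasibility rather than objective value.

## 1 Introduction

A binary program can be attacked by moving its constraints into a quadratic penalty, relaxing the resulting quadratic unconstrained binary optimization (QUBO) problem to a box, and running projected gradient descent (PGD). Huang et al. (2026) gave three conditions under which, for a large penalty weight, every local minimizer is binary and feasible:

- **(C1)** the penalty has no squares of decision variables;
- **(C2)** its coefficients are integers;
- **(C3)** it has a descent direction with a uniform margin whenever the decision variables are binary and infeasible.

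They constructed such penalties for several problems. For open-pit mining, the sparse parent formulation fails, and their repair couples each block to all its ancestors. Their traveling salesman penalty couples entire rows and columns. For general knapsack constraints, their correction has growing coefficients and changes the objective on feasible points. These features matter because annealers and other Ising machines typically provide few couplings per variable and few bits per coefficient.

**Central question.** *Which feasible sets have a penalty without spurious local minima when both the degree and the coefficients are bounded by a constant?*

**Why copying variables is insufficient.** The usual way to reduce degrees and weights is to replace a variable by many copies and penalize disagreement along a sparse graph. This preserves global minima, but it can create local minima at which the copies disagree. On a regular graph of odd degree, these are the graph's *internal partitions*. It has been conjectured that every sufficiently large regular graph of a given degree has one (see Ban & Linial, 2016). The question is therefore already nontrivial for the feasible set $\{0^n,1^n\}$.

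**Our approach.** We arrange the copies in levels of sizes $1,4,16,\dots$, joined by expanders. Each copy other than the root can also take a neutral value, and pays a fee for leaving it. The last non-neutral level can afford this fee only if the preceding level has a clear majority. That majority forces all smaller levels, which in turn force all larger ones. The root has no neutral binary state, so the system cannot remain undecided.

This produces exact copies of a free bit. Copies can then replace large weights in the evaluation of a shallow circuit whose range is the feasible set.

**Implications.** With polynomially many auxiliary variables, constructing a bounded penalty is no harder than finding one feasible point. What restricts such penalties is the geometry of the interaction graph.

Our contributions are the following.

- **Exact consensus.** We construct arbitrarily large QUBOs of bounded degree and bounded coefficients with exactly two local minimizers, which are antipodal and have equal value (Lemma 2.4).
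- **Universality.** Every binary program with efficiently checkable constraints and a known feasible point has a polynomial-size bounded penalty without spurious local minima (Theorem 2.7).
- **Correctness from every initialization.** For this penalty, with an explicit weight and step size, all but linearly many PGD iterates have binary feasible decision variables (Proposition 2.6).
- **A geometric obstruction.** Universality fails on interaction graphs with strongly sublinear separators, however many auxiliary variables are used (Theorem 2.9).

### 1.1 Related studies

Minor embedding (Choi, 2008), expander replacement (Papadimitriou & Yannakakis, 1991) and universal spin models (De las Cuevas & Cubitt, 2016) produce sparse models while preserving optima or low-energy states. Sparse penalties for particular constraints were recently given by Suda et al. (2026) and Friedl et al. (2026). Our concern is with local minima at all energies.

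Circuit simulations that control all local minima go back to Krentel (1990) and Schäffer & Yannakakis (1991). Fearnley et al. (2024) developed one for stationary points of box-constrained quadratics. The standard device is a geometric hierarchy of weights. The degree can be reduced to five with exponential weights (Elsässer & Tscheuschner, 2011), while the unweighted result of Schäffer and Yannakakis does not bound the degree. We know of no earlier general construction that bounds both and excludes spurious local minima.

Several ingredients are borrowed.

- Our three-state energy is of Blume–Capel type (Blume, 1966; Capel, 1966).
- A decision spreading from a small seed resembles spatial coupling (Kudekar et al., 2011).
- The removal of small defect sets follows the analysis of expander codes (Sipser & Spielman, 1996).
- The AND penalty is due to Rosenberg (1975).
- Describing an NP set as the range of a shallow circuit is standard (see Beyersdorff et al., 2013).

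We also use the interior-independence argument of Huang et al. (2026) and a discrete form of Ekeland's (1974) principle.

## 2 Main Theory: Local Correctness at Bounded Degree and Precision

### 2.1 Problem Setting

Let $F\subseteq\{0,1\}^n$ be nonempty. We study
$$\hat f(z)=w^\top x+\gamma V(z),\qquad z=(x,y)\in[0,1]^N .$$
We call $x$ the *core* of $z$, and allow $w$ to have zero entries. Local minimizers are taken over the box unless stated otherwise.

**Definition 2.1 (Bounded penalty).** A penalty is *$B$-bounded* if
$$V(z)=\sum_{i<j}Q_{ij}z_iz_j+\sum_i\ell_iz_i+\mathrm{const}$$
has integer coefficients and, writing $Q_{ji}=Q_{ij}$,
$$|\ell_i|+\sum_{j\ne i}|Q_{ij}|\le B\qquad\text{for every }i .$$
Its *interaction graph* has an edge $ij$ whenever $Q_{ij}\neq0$, and so has maximum degree at most $B$.

**Definition 2.2 (Stationarity).** For $\kappa\ge0$, a point $z$ of the box is *$\kappa$-stationary* for $g$ if, for every $i$,
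$$\partial_ig(z)>\kappa\ \Rightarrow\ z_i=0,\qquad \partial_ig(z)<-\kappa\ \Rightarrow\ z_i=1 .$$
The $0$-stationary points, called *stationary*, are the fixed points of PGD. A vertex $z$ has *margin* $r$ if $\partial_ig(z)\ge r$ whenever $z_i=0$, and $\partial_ig(z)\le-r$ whenever $z_i=1$.

**Definition 2.3 (Circuits).** Circuits use AND gates of fan-in two and negations. Only AND gates count toward depth.

### 2.2 Consensus Without Spurious Minima

We use the Margulis–Gabber–Galil graphs. For every $r\ge1$, there is an explicit $8$-regular multigraph on $\mathbb Z_r^2$ whose nontrivial eigenvalues have magnitude at most $5\sqrt2$ (Hoory et al., 2006, Theorem 8.2).

Put $\Lambda_j=\mathbb Z_{2^j}^2$. Taking a fixed power of these graphs gives an even constant $d\ge400$ and symmetric nonnegative integer matrices $G_j$ on $\Lambda_j$ with row sums $d$, such that
$$\|G_jg\|_2\le10^{-4}d\,\|g\|_2\qquad\text{whenever }\textstyle\sum_vg_v=0. \tag{1}$$

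Fix $L\ge2$. The *sites* form the disjoint union of the *levels* $\Lambda_0,\dots,\Lambda_L$. Let $\pi:\Lambda_j\to\Lambda_{j-1}$ be reduction modulo $2^{j-1}$, which is four-to-one. Set
$$J_{uv}=J_{vu}=G_{j-1}(u,\pi(v))\qquad(u\in\Lambda_{j-1},\ v\in\Lambda_j),$$
and let all other entries of $J$ vanish. A site has total weight $d$ to the preceding level and $4d$ to the following level, when those levels exist.

The single site $o\in\Lambda_0$ carries the *root variable* $t$, and we put $m_o=2t-1$. Every other site carries two variables $a_v,b_v$, and we put $m_v=a_v-b_v$. Fix $v_1\in\Lambda_1$. The *consensus cone* is the quadratic
$$H=\frac d2\sum_{v\ne o}(a_v+b_v)-\sum_{\{u,v\}}J_{uv}m_um_v+t+b_{v_1}+\mathrm{const}. \tag{2}$$
Its *ports* are the $4^L$ variables $a_v$ with $v\in\Lambda_L$.

Let $z^+$ be the vertex with $m\equiv1$, and $z^-$ the antipodal vertex with $m\equiv-1$. They have equal value, and we choose the constant so that this value is zero.

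**Lemma 2.4 (Consensus).** *The quadratic $H$ is $(16d+1)$-bounded, has $O(4^L)$ variables, and is nonnegative on the box. Both $z^+$ and $z^-$ have margin $3$. Every other $3$-stationary point has $0<t<1$ and all ports equal to $0$. The only local minimizers of $H$ are $z^+$ and $z^-$.*

Thus the ports are binary and agree exactly at every $3$-stationary point. The tolerance applies separately to each coordinate, so all ports can be used at once.

### 2.3 Penalties from Shallow Circuits

From now on, $B_0=17d$.

**Theorem 2.5 (Ranges of shallow circuits).** *Let $\Phi:\{0,1\}^k\to\{0,1\}^n$ be computed by a circuit of depth at most $D$, where $D\ge1$, and let $F$ be its range. There is a nonnegative $B_0$-bounded penalty $V$ on $N=O(k+n6^D)$ variables, constructible in time polynomial in $k$, $n6^D$ and the circuit size, with the following properties.*

*(a) The zeros of $V$ are vertices, and the set of their cores is exactly $F$.*

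*(b) For $\kappa<1$, every $\kappa$-stationary point of $V$ has its core in $F$. Hence so does every stationary point of $\hat f$ when $\gamma>\|w\|_\infty$.*

*(c) For $\gamma>\|w\|_\infty$, the local minimizers of $\hat f$ are exactly the zeros of $V$.*

*More precisely, $V$ has one zero $z(u)$ for each $u\in\{0,1\}^k$, and its core is $\Phi(u)$.*

The penalty does not depend on $w$. It satisfies (C1) and (C2), and part (b) gives (C3) with margin $1$ and directions $\pm e_i$. By (a) and (c), minimizing $\hat f$ globally is equivalent to minimizing $w^\top x$ over $F$.

Since part (b) covers saddles, PGD needs no random initialization.

**Proposition 2.6 (PGD from any starting point).** *Let $V$ be $B$-bounded and satisfy (b), and let $\gamma>2\|w\|_\infty$. Run PGD on $\hat f$ with step size $1/(\gamma B)$ from any $z^0$ in the box. At most $128B(B+1)N$ of the iterates $z^1,z^2,\dots$ have a core outside $F$.*

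### 2.4 A Universal Construction

The following is the main result. It places no restriction on circuit depth.

**Theorem 2.7 (Universality).** *Let $C(x,s)$ be a Boolean circuit with $S$ inputs and gates in total, and let*
$$F=\{x\in\{0,1\}^n:\ C(x,s)=1\text{ for some }s\}.$$
*Given $C$ and a point $x^0\in F$, one can construct in polynomial time a nonnegative $B_0$-bounded penalty on $O(nS^{2.6})$ variables satisfying (a)–(c) of Theorem 2.5.*

*In particular, this applies to every system $Ax\le b$, $x\in\{0,1\}^n$, with integer data written in binary and a known feasible point.*

The feasible point cannot be dispensed with unless P = NP. From any vertex, at most $B_0N$ improving bit flips reach a stationary vertex of $V$, whose core is feasible. Constructing such a penalty and finding a feasible point are therefore polynomial-time equivalent.

Feasibility also tolerates errors in the coefficients. Perturb each linear coefficient and each existing coupling by at most $1/(4B_0+4)$. Every partial derivative of $V$ then changes by at most $1/4$. By (b), all stationary points of the perturbed objective still have feasible cores when $\gamma>2\|w\|_\infty$.

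### 2.5 An Obstruction from Small Separators

Our lower bound assumes much less than (a)–(c). In particular, it permits non-global local minima.

**Definition 2.8 (Representation).** A penalty $V$ *represents* $F$ if the following two conditions hold.

1. Every point of $F$ is the core of a global minimizer of $V$.
2. For each $w\in\{-1,1\}^n$, there is a $\gamma>0$ such that every local minimizer of $\hat f$ has its core in $F$.

A graph has *$(c,\beta)$-separators* if every induced subgraph on $k$ vertices can be split, by deleting at most $ck^\beta$ vertices, into two parts of size at most $2k/3$ with no edge between them. This holds with some $\beta<1$ for planar graphs (Lipton & Tarjan, 1979). It also holds for fixed-dimensional lattices with bounded coupling range and boundedly many variables per site (Miller et al., 1997).

**Theorem 2.9 (Separators force connectivity).** *For all $B,c>0$ and $0<\beta<1$, there is a constant $K$ with the following property. Suppose $F$ is represented by a $B$-bounded penalty whose interaction graph has $(c,\beta)$-separators. Then any two points of $F$ are joined by a sequence in $F$ whose consecutive members differ in at most $K$ coordinates.*

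The constant $K$ does not depend on the number of auxiliary variables. On such graphs, even $\{0^n,1^n\}$ has no bounded representation for $n>K$. The same holds for the assignment problem restricted to the edges of a long even cycle.

## 3 Examples

The proof of Theorem 2.7 sends every invalid guess to $x^0$. For the problems studied by Huang et al. (2026), Theorem 2.5 can instead be applied to natural repair maps. We use the standard fact that comparison, counting and iterated addition have polynomial-size circuits of logarithmic depth (Vollmer, 1999).

### 3.1 Open-Pit Mining

Let $\mathrm{Anc}(i)$ be the ancestors of block $i$, and set
$$\Phi_i(u)=u_i\wedge\bigwedge_{j\in\mathrm{Anc}(i)}u_j .$$
This map has logarithmic depth, always returns a feasible pit, and fixes every feasible pit. The guarantee of the ancestor formulation is therefore available at polynomial size with constant degree and constant coefficients.

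### 3.2 Multi-Constraint Knapsack

For nonnegative integer data $A,b$, set
$$\Phi_i(u)=u_i\wedge\Big[\sum_{j\le i}A_{\cdot j}u_j\le b\Big].$$
This keeps the longest feasible prefix of the selection, so its range is the feasible set. The resulting penalty is locally repairable and preserves the objective value of every feasible solution. The over-corrected penalty of Huang et al. gives up the second property. Our coefficient bound is also independent of $A$ and $b$.

### 3.3 Traveling Salesman Problem

On a complete directed graph with $r\ge3$ cities, let $u$ assign a $\lceil\log_2r\rceil$-bit key to each city. Let $\rho_i$ be the rank of city $i$, with ties broken by index, and set
$$\Phi_{ij}(u)=[\rho_j\equiv\rho_i+1\pmod r].$$
The range consists exactly of the Hamiltonian cycles in arc variables. The travel cost remains linear, and no stationary point contains a subtour when $\gamma$ exceeds the magnitude of every arc cost.

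### 3.4 General QUBOs

**Corollary 3.1 (Degree and precision reduction).** *Let $E(x)$ be a diagonal-free integer quadratic whose coefficients have total magnitude $W$. In time polynomial in $n$ and $W$, one can construct a $(2B_0+1)$-bounded quadratic $E'(x,y)$ with the following properties. Its local minimizers are binary, their $x$-parts are exactly the single-flip local minima of $E$, and $E'(x,y)=E(x)$ at each of them.*

*Proof.* For each nonconstant monomial with coefficient $c$, append to $x$ a group of $|c|$ bits equal to that monomial. Let $F$ consist of the extended vectors for which no single flip of $x$ lowers $E$. Membership is efficiently checkable, and at most $W$ improving flips find a member.

Apply Theorem 2.7 with $\gamma=2$. Give each appended bit objective weight $\operatorname{sign}(c)$ and each original bit weight zero, and add back the constant term of $E$. ∎

## 4 Conclusion

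Given one feasible point, every binary linear program has a polynomial-size quadratic penalty with constant degree, constant coefficients and no spurious local minima. On planar and lattice interaction graphs, this is impossible in general.

These are existence results: our constants are far too large for implementation, and we report no experiments. They also give no approximation guarantee. Every feasible solution occurs at a local minimizer, and in Theorem 2.7 most local minimizers may have core $x^0$. We leave open the smallest possible degree and precision, and whether local minimizers can always be put in bijection with feasible solutions at polynomial size.

# Appendix

Appendix A analyzes the consensus cone. Appendices B–D prove the circuit theorem, the PGD bound and universality. Appendix E proves the separator obstruction.

## A Proof of Lemma 2.4

**Step 1: size and derivatives.** There are fewer than $2\sum_{j\le L}4^j$ variables, and (2) contains no squares. The root has linear coefficient $1$ and eight couplings of magnitude $2d$. For any other variable, the coefficients have total magnitude at most $12d$. Hence $H$ is $(16d+1)$-bounded.

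Let $A=J/d$ and $h=Am$. Then
$$\frac{\partial H}{\partial a_v}=d\big(\tfrac12-h_v\big),\qquad
\frac{\partial H}{\partial b_v}=d\big(\tfrac12+h_v\big)+[v=v_1],\qquad
\frac{\partial H}{\partial t}=1-2dh_o .$$
We have $h\ge1$ at $z^+$ and $h\le-1$ at $z^-$. Both vertices therefore have margin $d/2-1\ge3$.

Now fix a $3$-stationary point. Since $d\ge400$, every site $v\ne o$ obeys
$$\begin{aligned}
h_v>0.51&\Rightarrow a_v=1,&\qquad h_v<0.49&\Rightarrow a_v=0,\\
-h_v>0.51&\Rightarrow b_v=1,&\qquad -h_v<0.49&\Rightarrow b_v=0 .
\end{aligned} \tag{3}$$
At the root, $\pm h_o>0.51$ implies $m_o=\pm1$. Steps 2–4 use only these implications, which are invariant under exchanging $a$ with $b$ and $t$ with $1-t$.

**Step 2: level averages.** For a function $g$ on the sites, let $\bar g_j$ be its mean on $\Lambda_j$ and $\|g\|_j$ its root mean square there. Both are defined to be zero for $j=-1$ and $j=L+1$.

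On $\Lambda_j$, the preceding level contributes $(G_{j-1}g/d)\circ\pi$ to $Ag$. The following level contributes $4G_j\tilde g/d$, where $\tilde g$ averages $g$ over the fibers of $\pi$. Averaging preserves the mean and does not increase the root mean square. So (1) gives
$$\big\|Ag-\bar g_{j-1}-4\bar g_{j+1}\big\|_j\le10^{-4}\big(\|g\|_{j-1}+4\|g\|_{j+1}\big).$$
Put $\varepsilon=1/400$. By Chebyshev's inequality,
$$\Pr_{v\in\Lambda_j}\Big[\,\big|(Ag)_v-\bar g_{j-1}-4\bar g_{j+1}\big|>0.01\Big]\le\varepsilon\max\big(\|g\|_{j-1}^2,\|g\|_{j+1}^2\big). \tag{4}$$

Write $\mu_j=\bar m_j$ and $\phi_j=\mu_{j-1}+4\mu_{j+1}$. Call level $j$ *positive* if $m_v=1$ on at least a $1-\varepsilon$ fraction of its sites. In that case $\mu_j\ge1-2\varepsilon$. Call level $j\ge1$ *quiet* if $a_v=b_v=0$ on at least that fraction. In that case $|\mu_j|\le\varepsilon$.

Since $|m_v|\le1$, applying (4) to $m$ and using Step 1 gives three rules.

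- **(R1)** If $\phi_j>0.52$, then level $j$ is positive.
- **(R2)** If $j\ge1$ and $|\phi_j|<0.48$, then level $j$ is quiet.
- **(R3)** If $j\ge1$ and $\phi_j>-0.48$, then $\mu_j\ge-\varepsilon$.

**Step 3: the case in which some level $k\ge2$ is not quiet.** Choose the largest such $k$. Then $|\mu_j|\le\varepsilon$ for all $j>k$, including $j=L+1$. By (R2),
$$|\mu_{k-1}|\ge0.48-4\varepsilon=0.47 .$$
By symmetry, assume $\mu_{k-1}\ge0.47$. Then $\phi_k\ge0.46$, and (R3) gives $\mu_k\ge-\varepsilon$.

Whenever $\mu_{j+1}\ge0.47$, we have $\phi_j\ge-1+1.88>0.52$, so level $j$ is positive. Induction toward the root shows that levels $k-2,\dots,0$ are positive. In particular, $m_o=1$, and $\mu_j\ge-\varepsilon$ now holds for every $j$.

Whenever level $j-1$ is positive, it follows that $\phi_j\ge1-6\varepsilon>0.52$. Induction away from the root shows that every level is positive.

It remains to remove the exceptional sites. Let $g$ be the indicator of $m_v\ne1$, and let $\nu=\max_j\bar g_j\le\varepsilon$. We have $g_o=0$. Since $m\ge\mathbf 1-2g$ and $A\mathbf 1\ge\mathbf 1$,
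$$h_v\ge1-2(Ag)_v .$$
If $g_v=1$, then $h_v\le0.51$ by (3), and so
$$(Ag)_v\ge0.245>5\varepsilon+0.01 .$$
Every such site is therefore counted in (4). As $\|g\|_j^2=\bar g_j$, we obtain $\nu\le\varepsilon\nu$. Hence $\nu=0$, and the point is $z^+$. The opposite sign gives $z^-$.

**Step 4: the case in which all levels $j\ge2$ are quiet.** Let $g$ indicate the sites in these levels with $(a_v,b_v)\ne(0,0)$, and again let $\nu=\max_j\bar g_j\le\varepsilon$. Level $2$ has only $16$ sites, so $\bar g_2=0$.

If $g_v=1$ at a level $j\ge3$, then (3) gives
$$(Ag)_v\ge|h_v|\ge0.49>5\varepsilon+0.01 .$$
Again (4) yields $\nu\le\varepsilon\nu$. All variables at levels $j\ge2$, including the ports, therefore vanish.

If $t=1$, then $\phi_1=1$. Rule (R1) would make level $1$ positive and then level $2$ positive, a contradiction. By symmetry, $t\ne0$.

**Step 5: minimizers.** A multilinear function attains its minimum over the box at a vertex. This vertex is stationary and has binary $t$, so it is $z^+$ or $z^-$. Thus $H\ge0$.

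Suppose a local minimizer has $0<t<1$. Every variable coupled to $t$ must be binary. Otherwise the Hessian on two interior coordinates would have zero diagonal and a nonzero off-diagonal entry, and would be indefinite. All couplings of $t$ are even and its linear coefficient is $1$, so $\partial H/\partial t$ is odd. This contradicts stationarity in the interior coordinate $t$. Hence $z^+$ and $z^-$ are the only local minimizers. ∎

## B Proof of Theorem 2.5

**Step 1: construction.** Let
$$P(p,q,g)=pq-2g(p+q)+3g .$$
On binary points, $P\ge0$, with equality exactly when $g=p\wedge q$. By multilinearity, $P\ge0$ on the cube. On the cube we also have
$$\partial_gP=3-2p-2q,\qquad|\partial_pP|\le2,\qquad|\partial_qP|\le2. \tag{5}$$

Give each input $u_i$ its own consensus cone. Define a *copy* of a circuit node recursively.

- A copy of an input is a previously unused port of its cone.
- A copy of $\neg e$ is $1-p$, where $p$ is a fresh copy of $e$.
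- A copy of $e\wedge e'$ is a new variable $g$. For it, create three fresh copies $p_1,p_2,p_3$ of $e$, three fresh copies $q_1,q_2,q_3$ of $e'$, and the terms $\sum_{r=1}^3P(p_r,q_r,g)$.

We may assume that each output is an AND gate or its negation, using $u_i=u_i\wedge u_i$ if necessary. Make one copy of each output. After substituting $1-g$ for $g$ where necessary, these copies are the core variables.

The recursion uses $O(n6^D)$ gate variables and ports. For each cone, choose the least $L\ge2$ that provides enough ports. The total number of variables is then $O(k+n6^D)$.

Let $V$ be the sum of the cones and all terms $P$. It is nonnegative. The three arguments of each $P$ involve distinct variables, so $V$ is multilinear.

Each variable is an input to at most one $P$, and each gate variable is the output of exactly three. Even after negations, one $P$ contributes at most $7$ to a variable's total coefficient magnitude. Hence $V$ is $17d$-bounded.

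For $u\in\{0,1\}^k$, define $z(u)$ as follows. Put cone $i$ at $z^+$ if $u_i=1$ and at $z^-$ otherwise, and evaluate all gate copies correctly. Then $V(z(u))=0$, and the core of $z(u)$ is $\Phi(u)$.

**Step 2: stationary points.** Let $z$ be $\kappa$-stationary for $V$, with $\kappa<1$. By (5), the gate terms change the derivative of any cone variable by at most $2$. Each cone is therefore at a $3$-stationary point of its own quadratic. By Lemma 2.4, the ports of cone $i$ share a binary value $u_i$.

We show by induction that each gate copy has its correct value on input $u$. Suppose the inputs to a copy $g$ have their correct values $p,q$. Its three output terms contribute $3(3-2p-2q)$ to $\partial_gV$. This equals $-3$ if $p=q=1$, and is at least $3$ otherwise.

The term that uses $g$ as an input, if there is one, contributes at most $2$ in magnitude. So $\partial_gV\le-1$ in the first case and $\partial_gV\ge1$ in the second. Since $\kappa<1$, we get $g=p\wedge q$.

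The core is thus $\Phi(u)\in F$. A stationary point of $\hat f$ is $(\|w\|_\infty/\gamma)$-stationary for $V$, which proves (b).

**Step 3: local minimizers.** Let $\gamma>\|w\|_\infty$, and let $z$ be a local minimizer of $\hat f$. Root variables occur neither in the objective nor in gate terms. The parity argument in Step 5 of Appendix A therefore shows that every root is binary. By Lemma 2.4 and Step 2, $z=z(u)$ for some $u$.

Conversely, Lemma 2.4 and the derivative bounds above show that each $z(u)$ has margin $3-2=1$ for $V$. It has margin $\gamma-\|w\|_\infty>0$ for $\hat f$, and so is a strict local minimizer.

Finally, every zero of $V$ is a local minimizer for $w=0$, and is therefore some $z(u)$. This proves (a) and (c). ∎

## C Proof of Proposition 2.6

Put $g=\hat f/\gamma$ and $\Delta=z^{k+1}-z^k$. With $\Pi$ denoting projection onto the box,
$$z^{k+1}=\Pi\big(z^k-\nabla g(z^k)/B\big).$$
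The Hessian of $g$ is symmetric with absolute row sums at most $B$. Hence $\nabla g$ is $B$-Lipschitz in both the Euclidean and maximum norms.

The projection inequality $\langle\nabla g(z^k),\Delta\rangle\le-B\|\Delta\|_2^2$ gives
$$g(z^k)-g(z^{k+1})\ge\tfrac B2\|\Delta\|_2^2 .$$
The range of $g$ on the box has length at most $(B+1)N$. So at most $128B(B+1)N$ steps have $\|\Delta\|_\infty>1/(8B)$.

Consider any other step. If $z_i^{k+1}>0$, then $\partial_ig(z^k)\le-B\Delta_i\le1/8$, and hence $\partial_ig(z^{k+1})\le1/4$. Similarly, $z_i^{k+1}<1$ implies $\partial_ig(z^{k+1})\ge-1/4$. Thus $z^{k+1}$ is $\tfrac34$-stationary for $V$, and its core lies in $F$ by (b). ∎

## D Proof of Theorem 2.7

Let $u\in\{0,1\}^S$ assign a value to every input and gate of $C$. Write $u_1,\dots,u_n$ for the values assigned to $x$.

Let $\mathrm{ok}(u)$ assert that every gate value is consistent with its inputs and that the output is $1$. This is a conjunction of $O(S)$ conditions, each on at most three bits. It has a circuit of depth $\log_2S+O(1)$. Define
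$$\Phi_i(u)=\begin{cases}u_i\wedge\mathrm{ok}(u),&x^0_i=0,\\ u_i\vee\neg\mathrm{ok}(u),&x_i^0=1.\end{cases}$$

If $\mathrm{ok}(u)=1$, then $\Phi(u)=(u_1,\dots,u_n)\in F$, and every point of $F$ arises this way. Otherwise $\Phi(u)=x^0\in F$. The range of $\Phi$ is therefore $F$.

Theorem 2.5 gives the required penalty on $O(nS^{\log_26})=O(nS^{2.6})$ variables. For a binary linear program, take $C$ to be a polynomial-size circuit checking $Ax\le b$. ∎

## E Proof of Theorem 2.9

All constants below depend only on $B,c,\beta$. Write $|z-z'|$ for Hamming distance. Call a vertex $z$ *$\alpha$-stable* if
$$V(z')\ge V(z)-\alpha|z-z'|\qquad\text{for every vertex }z' .$$
By multilinearity, each point of $F$ is the core of a binary global minimizer, which is $0$-stable.

**Step 1: for $\alpha<1/2$, an $\alpha$-stable vertex has its core in $F$.** By integrality, no flip of one or two bits lowers $V$. Reflect coordinates so that the vertex is $0$. In the reflected polynomial, all $\ell_i\ge0$, and $Q_{ij}\ge0$ whenever $\ell_i=\ell_j=0$.

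Every negative quadratic term therefore contains a variable with a positive linear coefficient. These linear terms dominate near $0$, so the vertex is a local minimizer of $V$.

Choose $w\in\{-1,1\}^n$ so that $w^\top x$ is minimized over the cube at the core of this vertex. The vertex is then a local minimizer of $\hat f$ for every $\gamma>0$. Its core is in $F$ by Definition 2.8.

**Step 2: two consequences of separators.** Let $X$ be a set of variables and $s\ge1$ an integer.

- **(S1)** $X$ has a partition into connected pieces of size at most $s$, with $O(s^{\beta-1}|X|)$ edges between pieces.
- **(S2)** $X$ has an ordering in which every prefix is joined to the rest of $X$ by $O(|X|^\beta)$ edges.

For (S1), split recursively until all parts have size at most $s$. When a set of size $k$ is split, charge $ck^{\beta-1}$ to each member. Sizes decrease geometrically, so each member receives total charge $O(s^{\beta-1})$. Make the deleted variables singletons, pass to connected components, and use the degree bound.

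For (S2), list the separator and then the two parts, each ordered recursively. An edge crossing a prefix boundary has an endpoint in the separator of one of the nested sets split by that boundary. These separators have total size $O(|X|^\beta)$.

**Step 3: refining a jump.** Put $\theta=(1+\beta)/2$. We claim the following for all sufficiently large $R$ and all $\alpha\ge0$.

> Two $\alpha$-stable vertices at distance at most $R$ are joined by a sequence of $\big(\alpha+O((\log R)^{\beta-1})\big)$-stable vertices with consecutive distances at most $R^\theta$.

Let the two vertices be $z,z'$, and let $T$ be the set of coordinates where they differ. Put $s=\lceil\sigma\log R\rceil$. Let $T^+$ consist of the variables within graph distance $s+1$ of $T$, so that $|T^+|\le R(B+1)^{s+1}$. Since $\beta<\theta$, we can fix $\sigma>0$ so small that, for large $R$,
$$s^2|T^+|^\beta\le R^\theta/3. \tag{6}$$

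Order $T^+$ by (S2). For a prefix, let $\zeta$ equal $z'$ on the prefix and $z$ elsewhere. As the prefix grows, $\zeta$ moves from $z$ to $z'$, changing at most one bit at a time.

Fix one such $\zeta$. Let $\operatorname{gain}(X)$ be the decrease in $V$ caused by flipping the set $X$ at $\zeta$. Partition $X$ by (S1). Since $V$ is quadratic,
$$\operatorname{gain}(X)\le\sum_{\text{pieces }Y}\operatorname{gain}(Y)+O(s^{\beta-1}|X|).$$

Let $\bar Y$ be $Y$ together with its neighbors. This set is connected and has diameter at most $s+1$. The gain of $Y$ depends only on the values of $\zeta$ on $\bar Y$. If these agree with $z$, or agree with $z'$, then $\operatorname{gain}(Y)\le\alpha|Y|$.

Otherwise $\bar Y$ meets $T$ both inside and outside the prefix. Then $\bar Y\subseteq T^+$, and $\bar Y$ contains an edge crossing the prefix boundary. Each variable belongs to at most $B+1$ of the sets $\bar Y$. There are thus $O(|T^+|^\beta)$ such pieces, each with gain at most $Bs$.

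Consequently, for a constant $C>0$ and $\delta=Cs^{\beta-1}$,
$$\operatorname{gain}(X)\le(\alpha+\delta)|X|+Cs|T^+|^\beta\qquad\text{for every }X. \tag{7}$$

Let $\tilde\zeta$ minimize $V(\cdot)+(\alpha+2\delta)\,|\cdot-\,\zeta|$ over the vertices. By the triangle inequality, $\tilde\zeta$ is $(\alpha+2\delta)$-stable.

Let $X$ be the set where $\tilde\zeta$ differs from $\zeta$. Comparison with $\zeta$ gives $\operatorname{gain}(X)\ge(\alpha+2\delta)|X|$. By (7) and (6),
$$|X|\le s^{2-\beta}|T^+|^\beta\le R^\theta/3 .$$
Now list $z$, the vertices $\tilde\zeta$ in prefix order, and $z'$. Consecutive distances are at most $2R^\theta/3+1\le R^\theta$. This proves the claim.

**Step 4: iteration.** Let $K$ be large, and put $R_i=K^{\theta^{-i}}$, so that $R_i^\theta=R_{i-1}$. Given two points of $F$, choose $0$-stable vertices with those cores, and an index $r$ with $R_r\ge N$.

Apply Step 3 to every consecutive pair, successively at the scales $R_r,\dots,R_1$. The resulting sequence has consecutive distances at most $K$. Its vertices are $\alpha$-stable with
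$$\alpha=O\Big((\log K)^{\beta-1}\sum_{i\ge1}\theta^{i(1-\beta)}\Big).$$
The series converges, so $\alpha<1/2$ for a sufficiently large $K$ independent of $N$. By Step 1, every core in the sequence belongs to $F$. ∎
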